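\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\uC}{\underline{C}}
\newcommand{\uK}{\underline{K}}
\newcommand{\ub}{\underline{b}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\step}[1]{\medskip\noindent\underline{\it #1}\ }

\title{\textsc{\large Estimation of Non-Stationary Large Approximate Dynamic Factor Models with Weak Lags and Idiosyncratic Trends}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study large dynamic factor models in which cointegrated factors are loaded with lags of arbitrary strength and idiosyncratic components may have trends. We construct a Kalman smoother estimator of the common component of a given unit. If that unit has a trend-stationary idiosyncratic component, the estimator is $\min(\sqrt n,\sqrt T)$-consistent at each date, apart from an explicit term near the ends of the sample. The only rank condition is that the loadings filter be pervasive at every frequency, and we show that this condition is necessary. We also give rates and lower bounds for units with stochastic idiosyncratic trends, and we prove that maximum likelihood on the whole panel can be inconsistent when the lags are weak.
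\end{abstract}

\section{Introduction}

Macroeconomic series share stochastic trends, have trends of their own, and respond to aggregate shocks with different delays. The Non-Stationary Dynamic Factor Model (NS-DFM) of Barigozzi and Luciani (2019a), hereafter BL, allows for all three features. Their main result, Proposition 1, states that the Expectation Maximization (EM) estimator of the common component is $\min(\sqrt n,\sqrt T)$-consistent, where $n$ is the number of series and $T$ the number of dates. It is obtained under three restrictions that are not part of the model:
\begin{enumerate}
\item the factors are pervasive at every lag;
\item the differenced factors are principal components (PCs) of the differenced common component, with distinct eigenvalues;
\item no series has an idiosyncratic unit root, a local level, or a local linear trend.
\end{enumerate}

In this paper we obtain the same rate without these restrictions. We require only that the loadings filter of the series with stationary idiosyncratic components be pervasive at every frequency. The lags can be strong, weak, of any intermediate strength, or absent. Our bound holds at any date. It contains one additional term, which decays geometrically with the distance from the ends of the sample and does not affect the rate under the assumptions of BL.

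We also determine the limits of this result. Pervasiveness at every frequency is necessary, even when all parameters are known. For a unit with its own stochastic trend, the error at date $t$ grows like $\sqrt t$, and must do so. For a unit with a random slope as specified by BL, no estimator is consistent.

Estimation has two steps. We first collapse the panel to a fixed number of PCs. We then fit a small state space model to these and to the series of interest. This is not the EM estimator, and there is a reason for the change: with weak lags, the maximum likelihood estimator that the EM algorithm aims to compute can be inconsistent.

Earlier results for non-stationary panels (Bai, 2004; Bai and Ng, 2004; Barigozzi et al., 2021) require all static factors to be strong, as does the stationary EM theory of Barigozzi and Luciani (2019b). In a static model this is unavoidable. PCs are inconsistent for weak factors (Onatski, 2012), and strong factors are necessary for the usual entrywise rate (Zhu, 2019). Pervasiveness in the frequency domain comes from the stationary model of Forni et al. (2000). The spectral estimators of that model allow for weak lags, but their published rates depend on a bandwidth and are slower than $\sqrt T$ (Forni et al., 2017; Gersing et al., 2026).

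The closest result is Gersing (2026, Theorem 1). It gives the rate $\min(\sqrt n,\sqrt T)$ for stationary data when the common component is a finite distributed lag of strong static factors and the remaining loadings have a bounded Gram matrix. This excludes unit roots, lags of intermediate strength, and common components that depend on infinitely many lags, or on leads, of the strong factors. Within the NS-DFM, we cover all of these cases.

Modeling PCs jointly with a target series is due to Br\"auning and Koopman (2014); see also Jungbacker and Koopman (2015). Least squares with lagged loadings is used by Pe\~na and Yohai (2016). Our proofs use the separation of integrated and stationary regressors of Sims et al. (1990), and a decay estimate in the spirit of Demko et al. (1984).

Section \ref{sec:model} sets out the model. Section \ref{sec:est} defines the estimator and states the main result. Section \ref{sec:trends} treats units with stochastic trends, Section \ref{sec:limits} gives the negative results, and Section \ref{sec:conc} concludes. Proofs are in the appendices.

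\section{Model and assumptions}\label{sec:model}

For $i=1,\ldots,n$ and $t=1,\ldots,T$ we observe
\begin{equation}
x_{it}=\chi_{it}+w_{it},\qquad \chi_{it}=b_i(L)'f_t,\qquad b_i(z)=\sum_{j=0}^s b_{ij}z^j ,
\end{equation}
where $f_t$, $t\in\mathbb Z$, has known dimension $q$. The integer $s\ge1$ is any known upper bound on the number of lags. The term $w_{it}$ collects the idiosyncratic component and any intercept or trend. Let $r=q(s+1)$ and $\lambda_i=(b_{i0}'\cdots b_{is}')'$. Throughout, $i$ is the unit whose common component is to be estimated.

\begin{ass}\label{a1}
There are $d\in\{0,\ldots,q\}$ and an orthogonal matrix $(\gamma\ \gamma_\perp)$, where $\gamma$ has $q-d$ columns, such that, with $\tau_t=\gamma'f_t$:
(a) $h_t=(\Delta\tau_t'\ \ f_t'\gamma_\perp)'$ is stationary, with absolutely summable autocovariances and a spectral density that is positive definite at all frequencies;
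(b) $\tau_0$ and $\{h_t\}$ are jointly Gaussian with zero mean, and their law does not depend on $n$ or $T$.
\end{ass}

\begin{ass}\label{a2}
The $w$'s are independent of $\{f_t\}$, and:
(a) there is a known set $\mathcal I_0$ of $n_0$ units such that $\xi_t=(w_{lt})_{l\in\mathcal I_0}$ is stationary and Gaussian, with zero mean and spectral density bounded in norm by $M_\xi$;
(b) for a known fixed integer $k\ge0$ and unknown $\alpha_i,\beta_i$, the process $\Delta^k(w_{it}-\alpha_i-\beta_it)$ is weakly stationary, with zero mean and spectral density bounded by $M_\xi$.
\end{ass}

Let $B(z)$ and $\Lambda$ be the matrices with rows $b_l(z)'$ and $\lambda_l'$, for $l\in\mathcal I_0$. For a filter $R(z)$ we write $R^*(z)=R(1/z)'$.

\begin{ass}\label{a3}
(a) $\|b_{lj}\|\le M_B$ for all $l$ and $j$;
(b) $n_0^{-1}B^*(z)B(z)\ge c_BI_q$ for all $|z|=1$ and some $c_B>0$.
\end{ass}

Assumption \ref{a1} covers the cointegrated VAR of BL. Indeed, suppose the VAR polynomial $\Phi(z)$ has $q-d$ unit roots and all other roots outside the unit disc, and let $\gamma$ span the null space of $\Phi(1)$. Then $h_t$ follows the stable VAR with polynomial $(\Phi(z)\gamma/(1-z)\ \ \Phi(z)\gamma_\perp)$. We do not need to know $d$ or $\gamma$, nor to model the dynamics of the factors.

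In Assumption \ref{a2}, the unit $i$ may or may not belong to $\mathcal I_0$, and the other series outside $\mathcal I_0$ are unrestricted. Proposition 1 of BL has $n_0=n$ and $k=0$. Their general model has $n_0/n\to1$, when the initial intercepts and slopes are set to zero as in that proposition. Any $n_0$ proportional to $n$ gives the same rates.

Assumption \ref{a3}(b) is implied by each of the following conditions:
\begin{itemize}
\item[(S)] $n_0^{-1}\Lambda'\Lambda\ge cI_r$ for some $c>0$;
\item[(W)] $n_0^{-1/2}WB(z)=I_q$ for all $z$ and some constant matrix $W$ of bounded norm.
\end{itemize}
Condition (S) says that all $r$ static factors are strong. Condition (W) follows from Assumption 4(a) of BL when $n_0=n$, because $\Delta f_t$ has a non-singular spectrum almost everywhere.

Assumption \ref{a3}(b) is weaker than both. For example, let $q=s=1$, $b_1(z)=1$, and $b_l(z)=1-\theta z+(-1)^ln^{-a}z$ for $l\ge2$, with $\theta\notin\{0,\pm1\}$ and $0<a\le\infty$. Then Assumption \ref{a3} holds, while (S) and (W) fail. The second static factor has any strength short of pervasive. When $a=\infty$, $\chi_{1t}$ depends on infinitely many lags of the strong factor if $|\theta|<1$, and on infinitely many leads if $|\theta|>1$.

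\section{Estimation and asymptotic properties}\label{sec:est}

Define
\[
\delta=(n_0^{-1}+T^{-1})^{1/2},\qquad \partial_t=\max\{0,\min(t,T+1-t)\},
\]
and let $x_t=(x_{lt})_{l\in\mathcal I_0}$.

In the first step, let $m=\lfloor T/2\rfloor$ and draw $U$ uniformly from $\{1,\ldots,m\}$, independently of everything else. Let $\wh V$ contain the $r$ leading left singular vectors of $(\Delta x_{U+1}\cdots\Delta x_{U+m})$, chosen by a fixed measurable rule. The collapsed data are
\begin{equation}\label{collapse}
y_t=n_0^{-1/2}\wh V'x_t=C(L)f_t+\varepsilon_t,\qquad C(z)=n_0^{-1/2}\wh V'B(z),\quad \varepsilon_t=n_0^{-1/2}\wh V'\xi_t .
\end{equation}
Some columns of $\wh V$ may be pure noise. The random window is what lets us control $\varepsilon_t$ at each date in spite of this.

In the second step, fix $\kappa>\max\{c_B^{-1},(s+1)^2M_B^2\}$. Let $\Theta$ be the compact set of pairs $(\uC,\ub)$ of real polynomials of degree at most $s$, of sizes $r\times q$ and $q\times1$, such that $\|\ub_j\|^2\le\kappa$ for all $j$ and
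\[
\kappa^{-1}I_q\le \uC^*(z)\uC(z)\le\kappa I_q\quad\text{for all }|z|=1 .
\]
For given $\uC$, let $f^{\uC}$ be the path $g=(g_{1-s},\ldots,g_T)$ that minimizes
\begin{equation}\label{KS}
\sum_{t=1}^T\|y_t-\uC(L)g_t\|^2+\delta^2\sum_{t=2-s}^T\|\Delta g_t\|^2 .
\end{equation}
This is the Kalman smoother for $y_t$, with measurement variance $\delta^2I_r$ and a diffuse random walk as the working model for the factors. Let $(\wh C,\wh b)$ minimize over $\Theta$ the criterion
\begin{equation}\label{Q}
Q(\uC,\ub)=\frac1T\sum_{t=1}^T\|y_t-\uC(L)f^{\uC}_t\|^2+\min_{\alpha,\beta}\frac1T\sum_{t=k+1}^T\Big[\Delta^k\big(x_{it}-\alpha-\beta t-\ub(L)'f^{\uC}_t\big)\Big]^2 .
\end{equation}
The estimators are $\wh f_t=f_t^{\wh C}$ and $\wh\chi_{it}=\wh b(L)'\wh f_t$. The dimension of $\Theta$ does not grow with $n$ or $T$, and each evaluation of $Q$ takes one run of the smoother. Notice that unit $i$ has the same weight in $Q$ as the whole collapsed panel. It can therefore determine the directions of $\uC$ that the panel leaves unidentified.

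To describe the ends of the sample, let $\cB$ be the matrix that maps $g$ to $(B(L)g_t)_{t=1}^T$, and define $\ell_{it}$ by $\ell_{it}'g=b_i(L)'g_t$. Set
\[
P_{it}=\ell_{it}'\big(I+(n_0\delta^2)^{-1}\cB'\cB\big)^{-1}\ell_{it}.
\]
This is the mean squared error of the smoother of $\chi_{it}$ when the loadings are known, the factors are standard white noise, and the idiosyncratic components are white noise with variance $1+n_0/T$.

All statements hold along any sequence with $n_0,T\to\infty$ for which the constants in the assumptions are fixed. The loadings, the law of the $w$'s, the unit $i$, and the date $t\in\{1,\ldots,T\}$ may all vary along the sequence. We write $M$, $c$, and $\rho\in(0,1)$ for positive constants.

\begin{prop}\label{p1}
Under Assumptions \ref{a1}--\ref{a3} with $k=0$:
\begin{itemize}
\item[(a)] $|\wh\chi_{it}-\chi_{it}|=O_p(\delta+P_{it}^{1/2})$, and $T^{-1}\sum_{t=1}^T(\wh\chi_{it}-\chi_{it})^2=O_p(\delta^2)$.
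\item[(b)] $P_{it}^{1/2}\le M(\delta+\rho^{\partial_t})$. Moreover, $P_{it}^{1/2}\le M\delta$ for all $t\ge1$ under (S), and for all $t\ge s+1$ under (W).
\item[(c)] There is a random two-sided filter $H(z)$, such that $H$ and $H^{-1}$ are $O_p(1)$ uniformly on the unit circle, for which
\[
\sup_{|z|=1}\|\wh b(z)'H(z)-b_i(z)'\|=O_p(\delta),\qquad \|\wh f_t-H(L)f_t\|=O_p(\delta+\rho^{\partial_t}).
\]
Under (S), $H$ can be taken to be a constant matrix and $\rho^{\partial_t}$ can be dropped.
\end{itemize}
\end{prop}

Thus the rate is $\min(\sqrt{n_0},\sqrt T)$, with no logarithmic loss, at all but $O(\log\delta^{-1})$ dates. Under the assumptions of BL, condition (W) holds and the rate is attained for every $t\ge s+1$, including $t=T$.

The filter in part (c) cannot be avoided. If no series loads on the lags, for instance, then $b_l(z)(1-\theta z)$ and $(1-\theta L)^{-1}f_t$ give the same common components as $b_l(z)$ and $f_t$.

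The randomization can be removed by taking the median of $\wh\chi_{it}$ over the $m$ values of $U$. By Markov's inequality this at most doubles any tail probability of the error.

\section{$I(1)$ idiosyncratic components, local levels, local linear trends}\label{sec:trends}

Series with stochastic trends of their own are left out of $\mathcal I_0$, so they do not affect Proposition \ref{p1}. We now estimate their common components. An idiosyncratic unit root or a local level corresponds to $k=1$. A local linear trend in the usual form, in which a random walk slope is cumulated (Harvey, 1990), corresponds to $k=2$.

\begin{prop}\label{p2}
Under Assumptions \ref{a1}--\ref{a3} with $k\ge1$, there is a random vector $a=O_p(\delta)$, not depending on $t$, such that
\[
\wh\chi_{it}-\chi_{it}=a'\tau_t+O_p(\delta+P_{it}^{1/2}).
\]
In particular, $|\wh\chi_{it}-\chi_{it}|=O_p(\delta\sqrt t+P_{it}^{1/2})$. Parts (b) and (c) of Proposition \ref{p1} continue to hold.
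\end{prop}

Apart from the term $P_{it}$, the rate $\min(\sqrt{n_0},\sqrt T)$ therefore holds for $\chi_{it}$ at any fixed date, and for $\Delta\chi_{it}$ at all dates. If $d=q$, it holds for $\chi_{it}$ at all dates.

The next result shows that some loss is unavoidable. In all lower bounds we take $\tau_0$ to be independent of $\{h_t\}$, with a non-singular covariance matrix.

\begin{prop}\label{p3}
Let Assumption \ref{a1} hold. Suppose that $\{w_{it}\}$ is independent of the factors and of the other $w$'s, and that $w_{it}=w^\circ_{it}+w^\bullet_{it}$, where $w^\bullet$ is any process independent of $w^\circ$. Consider three cases, where the innovations are Gaussian with a fixed positive variance and random walks have known starting values:
\begin{itemize}
\item[(a)] $w^\circ_{it}$ is white noise, and $R=T^{-1/2}$;
\item[(b)] $w^\circ_{it}$ is a random walk, $d<q$, and $R=\sqrt{t/T}$;
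\item[(c)] $w^\circ_{it}=\beta_{it}t$ with $\beta_{it}$ a random walk, and $R=1$.
\end{itemize}
There is $c>0$ with the following property. For every $n$, $T$, $t$, and $b_i$, there is an alternative $b_i^\dagger$, with coefficients within distance one of those of $b_i$, such that any estimator $\wt\chi_{it}$ satisfies $\Pr(|\wt\chi_{it}-\chi_{it}|>cR)\ge1/3$ under $b_i$ or under $b_i^\dagger$. This is so even if the factors are observed.
\end{prop}

Part (b) shows that the factor $\sqrt t$ in Proposition \ref{p2} is necessary. Part (c) concerns the time-varying slope exactly as it is specified by BL. The consistency discussed informally in their Section 4 cannot extend to the common components of such units, whatever the estimator.

\section{Necessity of pervasiveness and failure of maximum likelihood}\label{sec:limits}

We first bound the error when all parameters are known. Let $V_{it}$ be the conditional variance of $\chi_{it}$ given the whole sample. Under Gaussianity, any estimator misses $\chi_{it}$ by at least $0.6V_{it}^{1/2}$ with probability at least $1/2$. Let $\mu_n$ be the minimum over $|z|=1$ of the smallest eigenvalue of $n^{-1}B_n^*(z)B_n(z)$, where $B_n(z)$ contains the loadings of all $n$ units.

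\begin{prop}\label{p4}
Let Assumptions \ref{a1} and \ref{a3}(a) hold. Suppose that the $nT$ variables $w_{lt}$ are Gaussian, independent of the factors, with a precision matrix of bounded norm. Then, for all $t$:
\begin{itemize}
\item[(a)] $V_{it}\ge c\|\lambda_i\|^2/n$ and, if $n_0=n$, $V_{it}\ge cP_{it}/(1+n/T)$.
\item[(b)] There is $j\le q$ such that, if one adds to the panel a series equal to $f_{jt}$ plus independent standard Gaussian white noise, then
\[
nV_{n+1,t}\ge c(\mu_n+n^{-1})^{-1/2}.
\]
\end{itemize}
\end{prop}

The condition on the precision matrix allows for both white noise and random walks. Together with Proposition \ref{p3}(a), part (a) shows that the term $\delta$ in Proposition \ref{p1} is optimal when $n_0$ is proportional to $n$. It also shows that the term $P_{it}^{1/2}$ is optimal at every date when $n_0=n=O(T)$.

By part (b), if $\mu_n\to0$ and $T\ge n$, the rate $\min(\sqrt n,\sqrt T)$ fails for some unit with bounded loadings. Hence Assumption \ref{a3}(b) cannot be weakened. For example, if $b_l(z)=1+z$ for all $l\le n$, the error for the added series is at least of order $n^{-1/4}$, although the factor is pervasive at both lags. In BL this example is ruled out only by the identifying restrictions.

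Finally, we show why the estimator had to be changed. Let $q=s=1$ and
\begin{equation}\label{ex}
x_{1t}=f_{t-1}+w_{1t},\qquad x_{lt}=f_t+w_{lt}\quad(l\ge2),
\end{equation}
where all the $f_t$ and $w_{lt}$ are independent $N(0,1)$. This model satisfies our assumptions, and it is an NS-DFM in the sense of BL.

\begin{prop}\label{p5}
In model \eqref{ex}, let $\wt\Lambda$ be a measurable maximizer of the exact likelihood over all $n\times2$ loading matrices, with the other parameters at their true values. Let $\wt\chi_{lt}$ be the corresponding smoothed common component. If $T\to\infty$ and $n/T^2\to\infty$, then $T^{-1}\sum_t(\wt\chi_{1t}-\chi_{1t})^2$ does not converge to zero in probability.
\end{prop}

For our estimator, the same loss is $O_p(T^{-1})$. The likelihood fails because it uses the spare lag to fit the noise in the other series. This gains an amount of order $\sqrt n$, whereas misfitting the first series costs only $O(T)$.

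\section{Concluding remarks}\label{sec:conc}

In the NS-DFM, the rate $\min(\sqrt n,\sqrt T)$ for the common component requires neither strong lags, nor identifying restrictions, nor the absence of idiosyncratic trends from the panel. What it requires is pervasiveness at every frequency.

Some questions remain open. Our results concern the global minimizer of the non-convex criterion \eqref{Q}, computed unit by unit, and we do not study local algorithms or limiting distributions. As in BL, the series with trends must be known. For a unit with an idiosyncratic random walk, and with $n_0$ proportional to $n$, the upper bound $\delta\sqrt t$ matches the lower bound $n^{-1/2}+\sqrt{t/T}$ when $t$ is bounded or $T=O(n)$. We have not closed the gap in the remaining case.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bai, J. (2004). Estimating cross-section common stochastic trends in nonstationary panel data. \emph{Journal of Econometrics} 122, 137--183.
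\item Bai, J. and S. Ng (2004). A PANIC attack on unit roots and cointegration. \emph{Econometrica} 72, 1127--1177.
\item Barigozzi, M., M. Lippi, and M. Luciani (2021). Large-dimensional dynamic factor models: Estimation of impulse--response functions with $I(1)$ cointegrated factors. \emph{Journal of Econometrics} 221, 455--482.
\item Barigozzi, M. and M. Luciani (2019a). Quasi maximum likelihood estimation of non-stationary large approximate dynamic factor models. arXiv:1910.09841.
\item Barigozzi, M. and M. Luciani (2019b). Quasi maximum likelihood estimation and inference of large approximate dynamic factor models via the EM algorithm. arXiv:1910.03821.
\item Br\"auning, F. and S. J. Koopman (2014). Forecasting macroeconomic variables using collapsed dynamic factor analysis. \emph{International Journal of Forecasting} 30, 572--584.
\item Demko, S., W. F. Moss, and P. W. Smith (1984). Decay rates for inverses of band matrices. \emph{Mathematics of Computation} 43, 491--499.
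\item Forni, M., M. Hallin, M. Lippi, and L. Reichlin (2000). The generalized dynamic-factor model: Identification and estimation. \emph{Review of Economics and Statistics} 82, 540--554.
\item Forni, M., M. Hallin, M. Lippi, and P. Zaffaroni (2017). Dynamic factor models with infinite-dimensional factor space: Asymptotic analysis. \emph{Journal of Econometrics} 199, 74--92.
\item Gersing, P. (2026). A distributed lag approach to the generalized dynamic factor model. arXiv:2410.20885, version of June 2026.
\item Gersing, P., M. Barigozzi, C. Rust, and M. Deistler (2026). The canonical decomposition of factor models: Weak factors are everywhere. arXiv:2307.10067, version of June 2026.
\item Harvey, A. C. (1990). \emph{Forecasting, Structural Time Series Models and the Kalman Filter}. Cambridge University Press.
\item Jungbacker, B. and S. J. Koopman (2015). Likelihood-based dynamic factor analysis for measurement and forecasting. \emph{Econometrics Journal} 18, C1--C21.
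\item Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. \emph{Journal of Econometrics} 168, 244--258.
\item Pe\~na, D. and V. J. Yohai (2016). Generalized dynamic principal components. \emph{Journal of the American Statistical Association} 111, 1121--1131.
\item Sims, C. A., J. H. Stock, and M. W. Watson (1990). Inference in linear time series models with some unit roots. \emph{Econometrica} 58, 113--144.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
\end{list}}

\appendix
\section{Proof of Propositions \ref{p1} and \ref{p2}}

We write $b=b_i$ and assume $\delta\le1$. The constants $M,c,\rho$ may change from line to line, and inequalities may fail on an event of vanishing probability. The $O_p$ and $o_p$ factors are uniform over the candidate parameters and filters.

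The symbol $\zeta_t$ denotes a generic non-negative random sequence that does not depend on the candidate parameters and satisfies $\sup_t\E\zeta_t^2\le M$. By Minkowski's inequality, $\sum_jc_{tj}\zeta_j$ is again such a sequence if the $c_{tj}\ge0$ are deterministic with bounded row sums.

For a sequence $u$, let $\|u\|_T^2=T^{-1}\sum_t\|u_t\|^2$, where the sum is over the available dates in $[1,T]$. Let $\|u\|_J$ be the same quantity with the sum restricted to $J=[T/4,3T/4]$. For a filter $R(z)=\sum_jR_jz^j$, let $\|R\|_2^2=\sum_j\|R_j\|_F^2$.

\step{Rational filters.}
Let $\mathcal R$ be the class of filters $R=S/p$, where the scalar $p$ and the entries of $S$ are Laurent polynomials with exponents in $[-D,D]$, and $D^{-1}\le|p|\le D$ on the unit circle. By Cramer's rule, every filter used below belongs to $\mathcal R$ for a fixed $D$.

\begin{lem}\label{l1}
For $R\in\mathcal R$, with constants depending only on $D$:
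(a) $\|R_j\|\le M\rho^{|j|}\|R\|_2$;
(b) $\|(1-z)R\|_2\ge c\|R\|_2$;
(c) $(R-R(1))/(1-z)$ belongs to $\mathcal R$ and has norm at most $M\|R\|_2$.
\end{lem}

\begin{proof}
We have $\|R\|_2\asymp\|S\|_2$. The coefficients of $p$ are bounded by $D$, so $|p|\ge1/(2D)$ on an annulus $\rho\le|z|\le1/\rho$ that depends only on $D$. On this annulus $\|R(z)\|\le M\|S\|_2$, and Cauchy's estimate gives (a). Multiplication by $1-z$ is injective on the finite-dimensional space containing the entries of $S$, which gives (b). Since $S-R(1)p$ vanishes at $z=1$, part (c) follows from (a) and (b).
\end{proof}

The decay in (a) is relative to the size of $R$. This is what allows us to dispense with identification of the parameters.

\step{Filtered factors.}
For $G\in\mathcal R$ with $q$ columns, we have
\begin{equation}\label{BN}
G(L)f_t=G(1)\gamma\tau_t+G_0(L)h_t,\qquad G_0=\Big(\frac{(G-G(1))\gamma}{1-z}\ \ \ G\gamma_\perp\Big).
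\end{equation}
For $k\ge1$, we have $\Delta^kG(L)f_t=G_k(L)h_t$, where $G_k=(1-z)^{k-1}(G\gamma\ \ (1-z)G\gamma_\perp)$. Define
\[
|G|_0=\sqrt T\|G(1)\gamma\|+\|G_0\|_2,\qquad |G|_k=\|G_k\|_2\quad(k\ge1).
\]
By Lemma \ref{l1}, $\|G\|_2\le M|G|_k$ for all $k\ge0$.

\begin{lem}\label{l2}
Uniformly over $G\in\mathcal R$:
\begin{itemize}
\item[(a)] $\|G(L)f_t\|\le|G|_0\zeta_t$ for $1\le t\le T$.
\item[(b)] If the vector $\bar w$ is independent of $\{f_t\}$ and $\E\bar w\bar w'\le MI$, then
\[
\Big\|T^{-1}\sum_{t=k+1}^T\bar w_t\Delta^kG(L)f_t\Big\|\le O_p(T^{-1/2})|G|_k .
\]
\item[(c)] $|G|_k\le O_p(1)\min_{\alpha,\beta}\|\Delta^k(G(L)f_t-\alpha-\beta t)\|_J$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows from \eqref{BN}, Lemma \ref{l1}(a), and $\E\|\tau_t\|^2\le MT$.

For (b), conditioning on the factors gives $\E\|T^{-1}\sum_t\bar w_t\tau_t\|^2\le M$ and $\E\|T^{-1}\sum_t\bar w_th_{t-j}\|^2\le M/T$ for every $j$. Now sum over $j$ with the weights of Lemma \ref{l1}(a).

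For (c), it suffices to consider a row vector $G$. Let a tilde denote the residual from a regression on $(1,t)$ over $J$. We use the fact that, for jointly Gaussian zero-mean vectors $u$ and $v$,
\[
\mathrm{Var}(u'v)\le2\|\mathrm{Cov}(v)\|\,\mathrm{tr}\,\mathrm{Cov}(u).
\]
The covariance matrix of any stretch of $h_t$ has bounded norm, and $\mathrm{Cov}(\tau_t,h_{t-j})$ is bounded. Hence, uniformly in $j$ and $l$,
\[
\E\Big\|\sum_{t\in J}\big(\wt h_{t-j}\wt h_{t-l}'-\E h_{t-j}h_{t-l}'\big)\Big\|\le M\sqrt T,\qquad
\E\Big\|\sum_{t\in J}\wt\tau_t\wt h_{t-j}'\Big\|\le MT .
\]
Here detrending contributes $O(1)$ to the first expectation and $O(T)$ to the second.

By the invariance principle for Gaussian sequences, $T^{-2}\sum_J\wt\tau_t\wt\tau_t'$ converges in law to the Gram matrix of a detrended non-degenerate Brownian motion, which is positive definite almost surely. Its smallest eigenvalue $\eta_T$ therefore satisfies $\eta_T^{-1}=O_p(1)$.

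Put $a'=G(1)\gamma$. The spectrum of $h_t$ is bounded below, so Lemma \ref{l1}(a) and the bounds above give
\[
\|a'\wt\tau+G_0(L)\wt h\|_J^2\ge\eta_TT\|a\|^2+(c-o_p(1))\|G_0\|_2^2-o_p(1)\sqrt T\|a\|\,\|G_0\|_2 .
\]
This proves (c) for $k=0$. For $k\ge1$ only the middle term appears, with $G_k$ in place of $G_0$.
\end{proof}

\step{Principal components.}
Equation \eqref{collapse} defines $y_t$ and $\varepsilon_t$ for all $t\in\mathbb Z$.

\begin{lem}\label{l3}
(a) $\|\varepsilon_t\|\le\delta\zeta_t$ for all $t\in\mathbb Z$.
(b) $n_0^{-1/2}\|(I-\wh V\wh V')\Lambda\|=O_p(\delta)$.
\end{lem}

\begin{proof}
Let $\Xi$ be the matrix of $m$ consecutive values of $\xi_t$. The covariance matrix of its entries is at most $MI$. By adding an independent Gaussian matrix, we obtain a matrix $Z$ with independent $N(0,M)$ entries, and $\E\|Z\|^2\le M(n_0+m)$ (Vershynin, 2018, Theorem 4.4.5). By Jensen's inequality, $\E\|\Xi\|^2\le M(n_0+m)$.

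Let $\wh V_u$ be the value of $\wh V$ when $U=u$, defined in the same way for $u=0$. Since $(\Delta x_t,\xi_t)$ is strictly stationary,
\[
\E\|\wh V'\xi_t\|^2=\frac1m\sum_{u=1}^m\E\|\wh V_0'\xi_{t-u}\|^2\le\frac rm\,\E\|\Xi\|^2\le Mn_0\delta^2 .
\]
This proves (a).

For (b), write the differenced data in the window as $\Lambda F+\Xi_\Delta$, where $F$ is the $r\times m$ matrix of stacked differenced factors. The $(r+1)$-th singular value of this matrix is at most $\|\Xi_\Delta\|$. Hence
\[
\|(I-\wh V\wh V')\Lambda F\|\le2\|\Xi_\Delta\|=O_p(\sqrt{n_0+m}).
\]
The spectrum of $\Delta f_t$ is non-singular at all non-zero frequencies, so $FF'/m$ converges in probability to a positive definite matrix. Part (b) follows.
\end{proof}

By Lemma \ref{l3}(b), $C^*C=n_0^{-1}B^*B-O_p(\delta^2)$ uniformly on the unit circle. Thus $(C,b)\in\Theta$ with probability tending to one, and we work on this event.

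\step{Estimation of factors given parameters.}
Problem \eqref{KS} can be nearly singular at the ends of the sample. The next lemma shows that its fitted values are nevertheless local.

Let $A(z)=\sum_{j=0}^sA_jz^j$ have $q$ columns and satisfy $cI\le A^*A\le MI$ on the unit circle. Let $\cA$ map $g=(g_{1-s},\ldots,g_T)$ to the following sequence in $\ell^2(\mathbb Z)$. At dates $1\le t\le T$ it equals $A(L)g_t$. At dates $1-s\le t\le0$ it retains some of those rows of $A(L)g_t$ that involve only $g$, and it is zero in the other rows. At all other dates it is zero. Assume that $\cA$ is injective, and let $\cP$ be the orthogonal projection on its range.

\begin{lem}\label{l4}
(a) The blocks of $\cP$ satisfy $\|\cP_{tj}\|\le M(\rho^{|t-j|}+\rho^{\partial_j})$, and they vanish unless $1-s\le t,j\le T$.
(b) If $\ell$ is supported on $s+1$ consecutive dates, then $u=\cA(\cA'\cA)^{-1}\ell$ satisfies $\sum_j\|u_j\|\le M\|u\|$.
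\end{lem}

\begin{proof}
Let $p=\det(A^*A)$ and $\Pi_A=A(A^*A)^{-1}A^*$. The filters $p(I-\Pi_A)$ and $p\Pi_A$ are finite. The first annihilates $A$, and the second has $A^*$ as a right factor. Moreover, for any sequence $v$, we have $(\cA'v)_t=A^*(L)v_t$ when $1\le t\le T-s$.

For (a), take $v\in\ell^2$ and put $u=\cP v-\Pi_A(L)v$. Then
\[
p(L)u=[p(I-\Pi_A)](L)\,\cP v-[p\Pi_A](L)(v-\cP v).
\]
Since $\cP v$ is in the range of $\cA$ and $\cA'(v-\cP v)=0$, both terms vanish at dates with $\partial_t>D'$, for a constant $D'$. At the other dates, $\|p(L)u_t\|\le M\|v\|$. Applying $p^{-1}(L)$ and Lemma \ref{l1}(a) gives $\|u_t\|\le M\rho^{\partial_t}\|v\|$.

Hence the $(t,j)$ block of $\cP-\Pi_A(L)$ has norm at most $M\rho^{\partial_t}$. This operator is symmetric, so the same block also has norm at most $M\rho^{\partial_j}$. The blocks of $\Pi_A(L)$ are $O(\rho^{|t-j|})$, and (a) follows.

For (b), write $p(L)u=[p(I-\Pi_A)](L)u+[p\Pi_A](L)u$. Since $u$ is in the range of $\cA$ and $\cA'u=\ell$, this sequence vanishes except within a bounded distance of $1$, $T$, and the support of $\ell$. Its boundedly many non-zero entries are at most $M\|u\|$ in norm. The claim follows because $p^{-1}$ has summable coefficients.
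\end{proof}

For a candidate $\uC$, define
\[
\uK=(\uC^*\uC)^{-1}\uC^*,\qquad\underline\Pi=\uC\,\uK,\qquad\nu=\delta+|(I-\underline\Pi)C|_0 .
\]
Let $e_t=f_t^{\uC}-\uK(L)y_t$ for $1-s\le t\le T$, and $e_t=0$ otherwise.

\begin{lem}\label{l5}
Uniformly over $\Theta$, we have $\|\uC(L)e_t\|\le\nu\zeta_t$ for $1\le t\le T$, and $\|e_t\|\le\nu(\delta+\delta^{-1}\rho^{\partial_t})\zeta_t$ for all $t$.
\end{lem}

\begin{proof}
Let $A$ stack $\uC$ and $\delta(1-z)I_q$, and let $\cA$ retain the rows that appear in \eqref{KS}. It is injective because $\uC(1)$ has full column rank. In terms of $e$, the objective \eqref{KS} is $\|v-\cA e\|^2$, where, on the retained rows, $v_t$ stacks
\[
[(I-\underline\Pi)C](L)f_t+(I-\underline\Pi)(L)\varepsilon_t\qquad\text{and}\qquad-\delta\uK(L)\Delta y_t .
\]
By Lemmas \ref{l2}(a) and \ref{l3}(a), $\|v_t\|\le\nu\zeta_t$. Since $\cA e=\cP v$, Lemma \ref{l4}(a) gives the first claim, and also $\|\Delta e_t\|\le(\nu/\delta)\zeta_t$ for $2-s\le t\le T$.

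Now $\uC(1)e_t-\uC(L)e_t$ is a bounded combination of $\Delta e_t,\ldots,\Delta e_{t-s+1}$, and $\uC(1)$ has a bounded left inverse. Thus $\|e_t\|\le(\nu/\delta)\zeta_t$ for $1\le t\le T$. The bound on $\Delta e_t$ extends this to $1-s\le t\le0$.

For $1\le t\le T-s$, the first order condition of \eqref{KS} reads
\[
(\uC^*\uC)(L)e_t=\delta^2\big(\Delta f^{\uC}_{t+1}-\Delta f^{\uC}_t\big),
\]
and the right side has norm at most $\delta\nu\zeta_t$. At all other dates $\partial_t\le s$, and the left side has norm at most $(\nu/\delta)\zeta_t$. Applying $(\uC^*\uC)^{-1}(L)$ and Lemma \ref{l1}(a) gives the second claim, with a larger $\rho$.
\end{proof}

\step{Estimation of parameters.}
Write $\wh K,\wh\Pi,\wh e$ for the quantities above at $\wh C$, and $K,\Pi,e^0$ for those at $C$. Define
\[
\wh\psi=\wh b'\wh K,\quad\psi=b'K,\quad G^y=(I-\wh\Pi)C,\quad G^x=\wh\psi C-b',\quad N=|G^y|_0+|G^x|_k .
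\]
We shall prove that $N=O_p(\delta)$. Notice that $\nu\le\delta+N$ at $\wh C$, and $\nu=\delta$ at $C$.

On the unit circle, $\Pi$ and $\wh\Pi$ are orthogonal projections of equal rank. Therefore
\[
\|\wh\Pi(I-\Pi)\|=\|(I-\wh\Pi)\Pi\|=\|G^yK\| .
\]
Also, $\wh\psi-\psi=\wh\psi\,\wh\Pi(I-\Pi)+G^xK$. It follows that
\begin{equation}\label{gap}
\|(I-\Pi)\wh C\|_2+\|\wh\psi-\psi\|_2\le MN .
\end{equation}

The errors in the common component at the estimated and at the true parameters are
\begin{align}
\wh\Delta_t&:=\wh\chi_{it}-\chi_{it}=G^x(L)f_t+\wh\psi(L)\varepsilon_t+\wh b(L)'\wh e_t,\label{err}\\
\Delta^0_t&:=b(L)'f_t^C-\chi_{it}=\psi(L)\varepsilon_t+b(L)'e^0_t .\notag
\end{align}
By Lemmas \ref{l3} and \ref{l5}, and since $T^{-1}\le\delta^2$, we have $\|\Delta^0\|_T=O_p(\delta)$. Evaluating \eqref{KS} at the true factors shows that $\|y-C(L)f^C\|_T=O_p(\delta)$.

Let $\mathcal M$ be the operator that takes $k$-th differences and then the residual on $(\Delta^k1,\Delta^kt)$, and put $\bar w=\mathcal Mw_i$. By Assumption \ref{a2}, $\bar w$ satisfies the conditions of Lemma \ref{l2}(b). The inequality $Q(\wh C,\wh b)\le Q(C,b)$ gives
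\begin{equation}\label{basic}
\|y-\wh C(L)\wh f\|_T^2+\|\mathcal M\wh\Delta\|_T^2\le O_p(\delta^2)+\frac2T\sum_{t=k+1}^T\bar w_t\,\Delta^k(\wh\Delta_t-\Delta^0_t).
\end{equation}
We bound the last sum by using the decomposition
\[
\wh\Delta_t-\Delta^0_t=G^x(L)f_t+(\wh\psi-\psi)(L)\varepsilon_t+\big(\wh b(L)'\wh e_t-b(L)'e_t^0\big).
\]
The first term contributes $O_p(T^{-1/2})N$, by Lemma \ref{l2}(b). The second is at most $N\delta\zeta_t$ in modulus, by \eqref{gap} and Lemma \ref{l1}(a), so it contributes $O_p(\delta)N$. By Lemma \ref{l5} and $\E|\bar w_t|\zeta_t\le M$, the third contributes
\[
O_p(1)(\delta+N)(\delta+\delta^{-1}T^{-1})=O_p(\delta)(\delta+N).
\]
So the right side of \eqref{basic} is $O_p(\delta)(\delta+N)$. No independence between $w_i$ and $\varepsilon$ has been used.

For the left side, we keep only the dates in $J$. There, Lemma \ref{l5} shows that $\wh e$ and its first $s+k$ lags have norm
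\[
O_p(1)(\delta+N)(\delta+\sqrt T\rho^{T/5})=o_p(1)(\delta+N).
\]
We apply Lemma \ref{l2}(c) to \eqref{err} and, with $k=0$, to
\[
y_t-\wh C(L)\wh f_t=G^y(L)f_t+(I-\wh\Pi)(L)\varepsilon_t-\wh C(L)\wh e_t .
\]
Together with \eqref{basic}, this yields
\[
N\le O_p(1)\sqrt{\delta(\delta+N)}+O_p(\delta)+o_p(1)N .
\]
Hence $N=O_p(\delta)$.

\step{Estimation of the common component.}
Put $a'=G^x(1)\gamma$. Then $\|a\|=O_p(\delta/\sqrt T)$ if $k=0$, and $\|a\|=O_p(\delta)$ if $k\ge1$. By \eqref{BN} and \eqref{err},
\begin{equation}\label{almost}
|\wh\chi_{it}-\chi_{it}-a'\tau_t-\wh b(L)'\wh e_t|\le O_p(\delta)\zeta_t .
\end{equation}
By Lemma \ref{l5}, $\|\wh e_t\|\le O_p(1)(\delta^2+\rho^{\partial_t})\zeta_t$. This proves the bound on the average error in Proposition \ref{p1}(a). Since $\tau_t=O_p(\sqrt t)$, the pointwise bounds of both propositions follow from \eqref{almost} once we show that
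\begin{equation}\label{last}
\wh b(L)'\wh e_t=O_p(\delta+P_{it}^{1/2}).
\end{equation}

Let $g=(K\wh C)(L)\wh e$, so that $\|g_j\|\le O_p(1)\zeta_j$ for all $j$. Since $\wh b'=\wh\psi\wh C$, equation \eqref{gap} gives
\[
\wh b(L)'\wh e_t-b(L)'g_t=[(\wh\psi-\psi)\wh C](L)\wh e_t=O_p(\delta).
\]
Next, $C(L)g=\wh C(L)\wh e-[(I-\Pi)\wh C](L)\wh e$. By Lemma \ref{l5} and \eqref{gap}, $\|C(L)g_j\|\le O_p(\delta)\zeta_j$ for $1\le j\le T$. By Lemma \ref{l3}(b), the same bound holds for
\[
n_0^{-1/2}B(L)g_j=\wh VC(L)g_j+n_0^{-1/2}(I-\wh V\wh V')B(L)g_j .
\]

Now let $\cA$ map a path $g$ on $[1-s,T]$ to $(n_0^{-1/2}\cB g,\delta g)$. It has the form required in Lemma \ref{l4}, and we have just shown that $\|(\cA g)_j\|\le O_p(\delta)\zeta_j$ for all $j$. The vector $u=\cA(\cA'\cA)^{-1}\ell_{it}$ is deterministic, and $\|u\|^2=P_{it}/\delta^2$. By Lemma \ref{l4}(b),
\[
|b(L)'g_t|=|u'\cA g|\le O_p(\delta)\sum_j\|u_j\|\zeta_j=O_p(P_{it}^{1/2}).
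\]
This proves \eqref{last}.

\step{The ends of the sample.}
The quantity $P_{it}^{1/2}$ is the maximum of $b(L)'g_t$ subject to $\|g\|^2+(n_0\delta^2)^{-1}\|\cB g\|^2\le1$. Extend such a $g$ by zero. Then $n_0^{-1/2}\|B(L)g_j\|$ is at most $\delta$ for $1\le j\le T$, and at most $M$ otherwise. So any row filter $\pi$ with $n_0^{-1/2}\pi(z)B(z)=b(z)'$ gives
\[
P_{it}^{1/2}\le\delta\sum_j\|\pi_j\|+M\sum_{j:\,t-j\notin[1,T]}\|\pi_j\| .
\]
In general, take $\pi=\sqrt{n_0}\,b'(B^*B)^{-1}B^*$ and use Lemma \ref{l1}(a). Under (S), take the constant $\pi=\sqrt{n_0}\,\lambda_i'(\Lambda'\Lambda)^{-1}\Lambda'$. Under (W), take $\pi=b(z)'W$. This proves Proposition \ref{p1}(b).

\step{Factors and loadings.}
Let $H=\wh KC$. Then
\[
\wh b'H-b'=G^x,\qquad\wh CH=C-G^y,\qquad\wh f_t-H(L)f_t=\wh K(L)\varepsilon_t+\wh e_t .
\]
Since $N=O_p(\delta)$, these identities give the general claims in Proposition \ref{p1}(c).

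Under (S), Lemma \ref{l3}(b) shows that the $r\times r$ matrix $\bar C=n_0^{-1/2}\wh V'\Lambda$ has an inverse of order $O_p(1)$. Let $E_0(z),\ldots,E_s(z)$ be the $q\times q$ blocks of $\bar C^{-1}\wh C(z)$. They are polynomials of degree at most $s$, and $E_j=z^jH^{-1}+O_p(\delta)$ on the unit circle. Thus $z^sE_0-E_s=O_p(\delta)$. Comparing the coefficients of $z^{s+1},\ldots,z^{2s}$ shows that $E_0$ is constant up to $O_p(\delta)$.

Hence $H-H(1)=O_p(\delta)$ on the unit circle, and Lemma \ref{l1}(c) gives $H(L)f_t-H(1)f_t=O_p(\delta)$. Finally, $\wh C=CH(1)^{-1}+O_p(\delta)$, so the matrix $(\wh C_0\cdots\wh C_s)$ has an inverse of order $O_p(1)$. The first claim of Lemma \ref{l5} then gives $\wh e_t=O_p(\delta)$ for all $1\le t\le T$. \hfill$\Box$

\section{Proof of Propositions \ref{p3} and \ref{p4}}

\step{Proposition \ref{p3}.}
We use the two-point method (Tsybakov, 2009, Chapter 2). Reveal the factors and $w^\bullet$ to the estimator, and let $c_0\le1$ be a small constant. Let $u$ be a unit vector, taken in case (b) to be a column of $\gamma$. In the three cases, choose $b_i^\dagger(z)-b_i(z)$ equal to
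\[
c_0T^{-1/2}(1-z)u,\qquad c_0T^{-1/2}u,\qquad c_0u .
\]

Given the factors, the two models differ by a shift in the Gaussian innovations of $w^\circ$. In cases (a) and (b), the shift is $c_0T^{-1/2}u'\Delta f_t$ for $t\ge2$. In case (c), we divide $x_{it}$ by $t$ and take differences, and the shift for $t\ge2$ is
\[
c_0\Delta\Big(\frac{u'f_t}t\Big)=c_0\Big(\frac{u'\Delta f_t}t-\frac{u'f_{t-1}}{t(t-1)}\Big),
\]
whose second moment is at most $Mc_0^2t^{-2}$. The first observation contributes $O(c_0^2)$. In every case, then, the Kullback--Leibler divergence is at most $Mc_0^2$. By Pinsker's inequality, the total variation distance is at most $0.1$ if $c_0$ is small.

The difference between the two values of $\chi_{it}$ is a zero-mean Gaussian function of the factors, with standard deviation at least $c'R$ for some $c'>0$. It exceeds $0.1c'R$ in modulus with probability above $0.9$. On that event, no estimator is within $0.05c'R$ of both values. The two error probabilities therefore add up to at least $0.8$, and one of them exceeds $1/3$. \hfill$\Box$

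\step{Proposition \ref{p4}.}
Consider the vector made of $\tau_0$, of $\Delta\tau_t$ for $2-s\le t\le T$, and of $\gamma_\perp'f_t$ for $1-s\le t\le T$. Its covariance matrix is at least $cI$, and it is the image of $(f_{1-s},\ldots,f_T)$ under an invertible linear map of bounded norm. Hence the path of the factors has a precision matrix of bounded norm.

Let $\cB_n$ be the analogue of $\cB$ for the whole panel. The conditional precision of the path given the data is at most $M(I+\cB_n'\cB_n)$. So, for any $g\ne0$,
\begin{equation}\label{post}
V_{it}\ge c\,\ell_{it}'(I+\cB_n'\cB_n)^{-1}\ell_{it}\ge\frac{c\,(\ell_{it}'g)^2}{\|g\|^2+\|\cB_ng\|^2}.
\end{equation}
Part (a) follows from the first inequality, because $\|\cB_n\|^2\le Mn$ and $n\delta^2=1+n/T\ge1$ when $n_0=n$.

For (b), take $|z|=1$ and a complex unit vector $v$ such that $\|B_n(z)v\|^2=n\mu_n$. Choose the phase of $v$ so that some coordinate $v_j$ is real and at least $q^{-1/2}$. For an integer $L_0\ge1$, put
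\[
g_l=\mathrm{Re}(z^{t-l}v)\,(1-|l-t|/L_0)_+ .
\]
The $j$-th coordinate of $g_t$ is $v_j$, and $\|g\|^2\le2L_0$. Moreover, $B_n(L)g_l$ is non-zero at $O(L_0)$ dates, where its norm is at most $\sqrt{n\mu_n}+M\sqrt n/L_0$. For the enlarged panel, the denominator in \eqref{post} is therefore at most $M(L_0+n\mu_nL_0+n/L_0)$. Taking $L_0=\lceil(\mu_n+n^{-1})^{-1/2}\rceil$ proves the claim. \hfill$\Box$

\section{Proof of Proposition \ref{p5}}

Let $X=\chi+\Xi$ be the $n\times T$ data matrix, with $\Xi$ the matrix of the $w_{lt}$. Let $\mathbf f$, $\mathbf f^-$, and $\mathbf f^+$ be the $T$-vectors with entries $f_t$, $f_{t-1}$, and $f_{t+1}$. Let $\Pi^\pm$ be the projection on the span of $\mathbf f$ and $\mathbf f^\pm$.

For $g=(g_0,\ldots,g_T)$, let $G$ be the $T\times2$ matrix with rows $(g_t,g_{t-1})$. Up to a constant, minus twice the log-likelihood at a loading matrix $\Lambda$ is the minimum over $g$ of
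\begin{equation}\label{pls}
\|X-\Lambda G'\|_F^2+\|g\|^2+\log\det(I+\cB'\cB),
\end{equation}
where $\cB$ is built from $\Lambda$, and the minimizing $g$ is the smoothed factor. So $(\wt\Lambda,\wt g)$ minimizes \eqref{pls} jointly, and $\wt\chi=\wt\Lambda\wt G'$.

The last two terms of \eqref{pls} do not depend on the data. If we take any two data matrices and add the two optimality inequalities, these terms cancel. This gives the usual monotonicity of penalized least squares:
\begin{equation}\label{mono}
\mathrm{tr}\big[(X^1-X^2)'(\wt\chi^1-\wt\chi^2)\big]\ge0 .
\end{equation}
Suppose, for a contradiction, that the first row of $\wt\chi$ equals $\mathbf f^-+o_p(\sqrt T)$ in Euclidean norm.

\step{Form of the fit.}
We claim that
\begin{equation}\label{fit}
\wt\chi=X(\Pi^-+o_p(1)),
\end{equation}
where the remainder is measured in spectral norm.

Compare \eqref{pls} at the minimizer and at the true values. Since $\wt\chi-\chi$ has rank at most 4,
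\[
\|\wt\chi-\chi\|_F^2\le4\|\Xi\|\,\|\wt\chi-\chi\|_F+O_p(T\log n).
\]
As $\|\Xi\|=O_p(\sqrt n)$, we get $\|\wt\chi-\chi\|_F^2=o_p(nT)$. The average of rows $2,\ldots,n$ of $\wt\chi$ is then $\mathbf f+o_p(\sqrt T)$. This average and the first row both lie in the column space of $\wt G$. Hence the projection on that space is $\Pi^-+o_p(1)$.

Let $\Omega=(I+\cB'\cB)^{-1}$, evaluated at $\wt\Lambda$. Differentiating \eqref{pls} along $(c\wt\Lambda,\wt g/c)$ at $c=1$ gives
\[
\|\wt g\|^2=T+1-\mathrm{tr}\,\Omega .
\]
Since $\|\wt\chi\|_F^2/(nT)\to1$ in probability, it follows that $\|\wt\Lambda\|^2\ge cn$ with probability tending to one.

Let $(c_0,c_1)$ be the leading right singular vector of $\wt\Lambda$, and let $\mathcal C$ be the $T\times(T+1)$ matrix of the filter $c_0+c_1L$. Then $\cB'\cB\ge cn\,\mathcal C'\mathcal C$. The tridiagonal matrix $\mathcal C\mathcal C'$ has eigenvalues $1+2c_0c_1\cos(j\pi/(T+1))$, for $j=1,\ldots,T$, and $|2c_0c_1|\le1$. Therefore $\mathrm{tr}\,\Omega=o_p(T)$, and $\|\wt g\|^2/T\to1$ in probability.

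Up to $o_p(\sqrt T)$, each column of $\wt G$ is a combination of $\mathbf f$ and $\mathbf f^-$ with $O_p(1)$ coefficients. The second column is the lag of the first, and $f_t$ is white noise. This forces $\wt G=a(\mathbf f\ \ \mathbf f^-)+o_p(\sqrt T)$ for a scalar $a$. The value of $\|\wt g\|^2$ gives $a^2\to1$, so $\wt G'\wt G/T\to I_2$ in probability.

The first order condition for $\Lambda$ is $\wt\Lambda(\wt G'\wt G+R)=X\wt G$. Here $R$ is the sum over $t$ of the $2\times2$ blocks of $\Omega$ corresponding to $(g_t,g_{t-1})$, so $\|R\|\le2\,\mathrm{tr}\,\Omega=o_p(T)$. Thus $\wt\chi=X\wt G(\wt G'\wt G+R)^{-1}\wt G'$, which proves \eqref{fit}.

\step{Two data matrices.}
Let $u=\mathbf f^+/\|\mathbf f^+\|$, and define $X^1=X+n^{-1/2}\Xi uu'$. Given the factors, this multiplies the $n$ independent standard normal variables $\Xi u$ by $1+n^{-1/2}$ and leaves the rest of $\Xi$ unchanged. The chi-square divergence from the original law is bounded. Hence the law of $(X^1,f)$ is contiguous to that of $(X,f)$, and \eqref{fit} gives $\wt\chi^1=X^1(\Pi^-+o_p(1))$.

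Let $X^2$ be $X$ with $\mathbf f^-$ replaced by $\mathbf f^+$ in the first row. After time is reversed, $X^2$ follows model \eqref{ex}. Criterion \eqref{pls} is invariant under reversing time and exchanging the columns of $\Lambda$. So \eqref{fit} provides a minimizer for $X^2$ with $\wt\chi^2=X^2(\Pi^++o_p(1))$.

We have $\Pi^-u=o_p(1)$ and $\Pi^+u=u$. Also, $\|(\Xi u)'X^j\|=O_p(n)$ for $j=1,2$, and $(\Xi u)'X^2u=n+o_p(n)$. Therefore
\[
(\Xi u)'(\wt\chi^1-\wt\chi^2)u=-n+o_p(n).
\]
The matrix $X^1-X^2$ equals $n^{-1/2}\Xi uu'$ plus a matrix whose only non-zero row is the first, equal to $(\mathbf f^--\mathbf f^+)'$. That row, and the first rows of $\wt\chi^1$ and $\wt\chi^2$, have norm $O_p(\sqrt T)$. So \eqref{mono} becomes
\[
0\le-\sqrt n\,(1+o_p(1))+O_p(T),
\]
which is impossible when $n/T^2\to\infty$. \hfill$\Box$

\end{document}
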